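# A Short Proof of a Corrected Convergence Bound for Federated Learning With Adaptive Model Pruning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Jiang et al. on FedMP bounds the average squared gradient norm of federated learning (FL) with pruned sub-models, assuming smooth losses and stochastic gradients with bounded variance and second moment. This article gives a short proof of that bound, with smaller constants and for every learning rate, for structured pruning of feed-forward networks in which a pruned unit acts only through its outgoing weights and the activation vanishes at zero. The original assumptions do not include this structural condition, and without some such condition the bound is false, as a network with two logistic neurons shows. For arbitrary masks we prove a corrected bound with one extra term, the squared gradient norm on the pruned coordinates. The proof applies the descent inequality once per round. It needs no case analysis, auxiliary sequence, or coverage assumption.**

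***Index Terms*—Convergence analysis, federated learning, local SGD, structured pruning.**

## I. Introduction

Federated learning (FL) trains one model on data held by many workers, which run stochastic gradient descent (SGD) locally and are periodically averaged by a parameter server (PS) [1]. Edge devices are often too weak to train the whole model. FedMP, due to Jiang et al. [2], therefore gives each worker a pruned sub-model and restores the pruned weights before averaging. Its main theoretical result [2, Theorem 1], reproduced in (4) below, bounds the average squared gradient norm in terms of the weights removed by pruning.

A proof of this bound faces two difficulties. (1) *Frozen Parameters*. The bound concerns the whole gradient, but a worker updates only the parameters it keeps, and some parameters may be kept by nobody. (2) *Unrestricted Learning Rate*. The bound is stated for every learning rate, whereas the usual descent argument requires a small one.

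Earlier analyses meet these difficulties with extra machinery and hypotheses. Zhou et al. [3], [4] partition the parameters according to which workers hold them, require every part to be covered, and restrict the learning rate. For unpruned models, Yu et al. [5] track an auxiliary averaged sequence and also restrict the learning rate.

In this article, each difficulty is settled by one elementary fact. Kept and pruned coordinates are orthogonal, so the cost of freezing parameters separates off as a single term. The term that normally forces a small learning rate is absorbed into the bound by the inequality $2\beta-1\le\beta^2$. Under the smoothness and moment conditions of [2] (Assumption 1), we obtain the following results.

- For arbitrary masks and every learning rate, we prove a bound that includes the squared gradient norm on the pruned coordinates (Theorem 1).
- For structured pruning of feed-forward networks in which pruned units act only through their outgoing weights and activations vanish at zero (Assumption 2), we deduce the bound of [2]. Its constants $(4,6,6,2)$ improve to $(2,2,2,2)$ (Corollary 1).
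- We show that the bound of [2] is false under its listed assumptions alone, even for the pruning rule of FedMP (Proposition 1). We therefore do not prove that literal statement, and no proof of it exists.

Section II recalls the algorithm and the published bound. Section III states our results, Section IV discusses their scope, Section V compares them with related work, and Section VI concludes. All proofs are given in full in the appendices.

## II. Background and Motivation

### A. Federated Learning With Pruned Models

There are $N$ workers with local losses $F_n$, which may differ from one another. The objective is

$$F(\mathbf x)=\frac1N\sum_{n=1}^N F_n(\mathbf x),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

As in [2], $F$ has a minimizer $\mathbf x^*$. We fix an initial model $\mathbf x^0$ and write $\Delta=F(\mathbf x^0)-F(\mathbf x^*)$. Each round $k=0,\dots,K-1$ has three phases.

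① *Pruning:* The PS chooses masks $\mathbf m_n^k\in\{0,1\}^d$, which may depend on everything that happened before the round. Worker $n$ receives $\hat{\mathbf x}_n^k=\mathbf m_n^k\odot\mathbf x^k$, where $\odot$ is the element-wise product.

② *Local training:* Starting from $\hat{\mathbf x}_n^k(0)=\hat{\mathbf x}_n^k$, the worker takes $\tau$ steps with learning rate $\gamma>0$:

$$\hat{\mathbf x}_n^k(t+1)=\hat{\mathbf x}_n^k(t)-\gamma\,\mathbf g_n^k(t),\qquad \mathbf g_n^k(t)=\mathbf m_n^k\odot\nabla F_n\big(\hat{\mathbf x}_n^k(t);\varphi_n^k(t)\big). \tag{2}$$

Each $\varphi_n^k(t)$ is a fresh, independent sample of the worker's data.

③ *Aggregation:* The PS adds the residual $\mathbf x^k-\hat{\mathbf x}_n^k$ to each trained sub-model and averages. This is the R2SP scheme of [2], and it gives

$$\mathbf x^{k+1}=\frac1N\sum_{n=1}^N\big(\hat{\mathbf x}_n^k(\tau)+\mathbf x^k-\hat{\mathbf x}_n^k\big)=\mathbf x^k-\frac\gamma N\sum_{n=1}^N\sum_{t=0}^{\tau-1}\mathbf g_n^k(t). \tag{3}$$

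FedMP uses structured masks, following [6]. In each layer it removes the neurons or filters whose weights have the smallest $\ell_1$-norm, together with their batch normalization parameters and the matching weights of the next layer.

### B. The Published Bound

Let $Q_n^k=\mathbb E\|\mathbf x^k-\hat{\mathbf x}_n^k\|^2$ be the pruning error. With the constants $L,\sigma,G$ of Assumption 1 below, Theorem 1 of [2] asserts that

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\mathbf x^k)\|^2\le\frac{4\Delta}{K\gamma\tau}+\frac{6L^2}{KN}\sum_{k=0}^{K-1}\sum_{n=1}^NQ_n^k+\frac{6L\gamma\sigma^2}{N}+2\tau^2\gamma^2L^2G^2. \tag{4}$$

Freezing a weight that is already zero contributes nothing to $Q_n^k$, although the loss may have a large derivative in that weight. This motivates a second quantity, the *pruned gradient*

$$R_n^k=\mathbb E\big\|(\mathbf 1-\mathbf m_n^k)\odot\nabla F_n(\mathbf x^k)\big\|^2. \tag{5}$$

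## III. Convergence Analysis

We first treat arbitrary masks and then specialize to structured pruning.

### A. Arbitrary Masks

*Assumption 1.* There is a convex set $\mathcal X\subseteq\mathbb R^d$ that contains all global and local models, and the following hold on $\mathcal X$ for every $n$.

1) Smoothness: $F_n$ is differentiable and $\nabla F_n$ is $L$-Lipschitz.
2) Unbiased gradients with bounded variance: $\mathbb E\,\nabla F_n(\mathbf x;\varphi_n)=\nabla F_n(\mathbf x)$ and $\mathbb E\|\nabla F_n(\mathbf x;\varphi_n)-\nabla F_n(\mathbf x)\|^2\le\sigma^2$.
3) Bounded second moment: $\mathbb E\|\nabla F_n(\mathbf x;\varphi_n)\|^2\le G^2$.

For $\mathcal X=\mathbb R^d$ these are the conditions of [2], where independent, unbiased sampling is implicit in the use of SGD. We allow a smaller $\mathcal X$ because network losses are seldom smooth on the whole space. The bound on the weights assumed in [2] is not needed.

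Our only lemma compares a worker's masked gradient with its full gradient at the global model.

*Lemma 1.* Under Assumption 1, for all $k$, $n$ and $0\le t<\tau$,

$$\mathbb E\big\|\mathbf m_n^k\odot\nabla F_n(\hat{\mathbf x}_n^k(t))-\nabla F_n(\mathbf x^k)\big\|^2\le L^2Q_n^k+R_n^k+\tau^2\gamma^2L^2G^2.$$

Appendix A proves Lemma 1.

*Theorem 1.* Under Assumption 1, for arbitrary masks and every $\gamma>0$, the iterates (2)–(3) satisfy

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\mathbf x^k)\|^2\le\frac{2\Delta}{K\gamma\tau}+\frac{1}{KN}\sum_{k=0}^{K-1}\sum_{n=1}^N\big(L^2Q_n^k+R_n^k\big)+\frac{2L\gamma\sigma^2}{N}+2\tau^2\gamma^2L^2G^2. \tag{6}$$

Appendix B proves Theorem 1 by viewing a whole round as one biased gradient step of length $\gamma\tau$. Comparing (6) with (4), we see that the published bound holds whenever $\sum_{k,n}R_n^k\le5L^2\sum_{k,n}Q_n^k$.

### B. Structured Pruning

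We call a hidden neuron or filter a *unit*. Its *incoming parameters* are its weights, its bias, and its batch normalization scale and shift, if any. Its *outgoing weights* are the weights with which the next layer reads it.

*Assumption 2.* The loss on each sample is a function of the output of a feed-forward network, possibly plus a weight decay term $\sum_i\rho_i(x_i)$ with $\rho_i'(0)=0$. Each mask removes exactly the incoming parameters and outgoing weights of some set of units, and each of these units satisfies the following.

1) Its output reaches the rest of the network only through multiplication by its outgoing weights.
2) Its output is zero when its incoming parameters are zero.

This describes the pruning rule of FedMP on a layered network whose activation vanishes at zero, such as tanh, GELU or ReLU. Smoothness of the loss remains a separate requirement, imposed by Assumption 1. The pruning ratios and the importance scores are arbitrary.

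*Corollary 1.* Under Assumptions 1 and 2, $R_n^k\le L^2Q_n^k$. Hence, for every $\gamma>0$,

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\mathbf x^k)\|^2\le\frac{2\Delta}{K\gamma\tau}+\frac{2L^2}{KN}\sum_{k=0}^{K-1}\sum_{n=1}^NQ_n^k+\frac{2L\gamma\sigma^2}{N}+2\tau^2\gamma^2L^2G^2, \tag{7}$$

and in particular (4) holds.

Appendix C proves Corollary 1. The underlying fact, that a unit with zero incoming and outgoing parameters receives no gradient, is known [7, Proposition 3.1]. We reprove it in the form needed here.

## IV. Discussion

### A. Assumption 2 Cannot Be Dropped

The logistic activation does not vanish at zero, and this is enough to break (4).

*Proposition 1.* There is a network with two logistic hidden neurons whose loss satisfies Assumption 1 on $\mathbb R^4$, and an initial model, with the following property. Under $\ell_1$-norm pruning at ratio $1/2$, for all $N,\tau,\gamma,k,n$,

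$$\|\mathbf x^k\|^2=2,\qquad Q_n^k=0,\qquad R_n^k=\|\nabla F(\mathbf x^k)\|^2=\tfrac1{16}.$$

Consequently, Assumption 1 and bounded iterates do not imply (4), even if its numerical constants are enlarged. Moreover, the coefficient of $R_n^k$ in (6) cannot be lowered.

Appendix D gives the construction, which meets every part of Assumption 2 except item 2. Networks outside Assumption 2, including those in which a pruned filter feeds a skip connection, are still covered by Theorem 1 whenever Assumption 1 holds.

### B. Unmasked Local Updates

Suppose the mask is deleted from (2), so that pruning affects only the starting point of a round. Then (4) holds under Assumption 1 alone. Indeed, Lemma 1 can be replaced by

$$\mathbb E\|\nabla F_n(\hat{\mathbf x}_n^k(t))-\nabla F_n(\mathbf x^k)\|^2\le L^2\,\mathbb E\Big\|\hat{\mathbf x}_n^k-\mathbf x^k-\gamma\sum_{s<t}\mathbf g_n^k(s)\Big\|^2\le2L^2Q_n^k+2t^2\gamma^2L^2G^2.$$

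The mean of $t^2$ over $0\le t<\tau$ is at most $\tau^2/3$. Appendix B, with the masks deleted, then gives (7) with its last constant reduced to $5/3$.

## V. Related Work

### A. Local SGD and Biased Gradients

Bounding the drift of a worker by its number of steps times $\gamma G$ is standard [5], [8]. So is the descent inequality for a biased step [9], and its use over a whole round; see, e.g., [10, Lemma C.1]. Inequality (8) in Appendix B is of this kind, and we claim no novelty for it.

The simplification lies in what follows that inequality. The usual argument restricts the learning rate until the squared norm of the mean update has a nonpositive coefficient. A statement for all learning rates then needs a second argument for the remaining range. We keep that term and bound it in one line for every $\gamma$. Unlike [5], we also never evaluate $F$ between rounds.

### B. Training With Masks

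Bounds in terms of a pruning error appear for a single worker in [11]. Mohtashami et al. [12] analyze masked gradients through alignment ratios and step sizes rescaled accordingly.

The closest federated analysis is that of Zhou et al. [3], [4]. They use the local update (2), but average each parameter only over the workers that hold it. Their argument uses a partition of the parameters into regions and a minimum covering index. It also needs a further assumption for heterogeneous data and, in [4], the restriction $\gamma\le1/(6L\tau)$. They point out that a parameter held by no worker is never updated, which is the mechanism behind Proposition 1. For the aggregation (3), the orthogonal splitting in Lemma 1 makes the partition and the covering index unnecessary.

Shulgin and Richtárik [13] exhibit a residual error of sub-model training on quadratics. Deng et al. [14] study (2)–(3), with a projection, for random and rolling masks. They prove stationarity for a masked objective and transfer it to $F$ at a cost that grows with the number of masked coordinates. Hu et al. [15] state a bound for structured pruning with reconstruction under $\gamma\le1/(4L\tau)$, and a masking-error term also appears in [16].

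The original proof of (4) is in a separate supplement to [2], which we have not consulted. Our comparison with [2] rests on its main text, and we use none of its lemmas.

## VI. Conclusion

For smooth losses and stochastic gradients with bounded variance and second moment, one orthogonal splitting and one descent inequality bound the average squared gradient norm of FedMP for all masks and learning rates. Under the structural conditions of Assumption 2, this gives the published bound with smaller constants. Without them the published bound can fail, and the pruned gradient supplies the missing term.

## Appendix A: Proof of Lemma 1

Write $\mathbf m=\mathbf m_n^k$, $\mathbf x=\mathbf x^k$ and $\mathbf y=\hat{\mathbf x}_n^k(t)$. Separating kept from pruned coordinates,

$$\|\mathbf m\odot\nabla F_n(\mathbf y)-\nabla F_n(\mathbf x)\|^2=\|\mathbf m\odot(\nabla F_n(\mathbf y)-\nabla F_n(\mathbf x))\|^2+\|(\mathbf 1-\mathbf m)\odot\nabla F_n(\mathbf x)\|^2.$$

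The last term has mean $R_n^k$, and the term before it is at most $L^2\|\mathbf y-\mathbf x\|^2$. By (2), $\mathbf x-\mathbf y$ equals $\mathbf x-\hat{\mathbf x}_n^k$ on the pruned coordinates and $\gamma\sum_{s<t}\mathbf g_n^k(s)$ on the kept ones. Therefore, by Cauchy–Schwarz and $\mathbb E\|\mathbf g_n^k(s)\|^2\le G^2$,

$$\mathbb E\|\mathbf y-\mathbf x\|^2=Q_n^k+\gamma^2\,\mathbb E\Big\|\sum_{s<t}\mathbf g_n^k(s)\Big\|^2\le Q_n^k+\tau^2\gamma^2G^2.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Fix $k$, and put $\beta=L\gamma\tau$ and $\mathbf a=\nabla F(\mathbf x^k)$. Averaging over the $N\tau$ pairs $(n,t)$, let $\mathbf h$ be the average of $\mathbf h_{n,t}=\mathbf m_n^k\odot\nabla F_n(\hat{\mathbf x}_n^k(t))$, and let $\boldsymbol\xi$ be the average of $\mathbf g_n^k(t)-\mathbf h_{n,t}$. Then (3) reads $\mathbf x^{k+1}=\mathbf x^k-\gamma\tau(\mathbf h+\boldsymbol\xi)$. Smoothness and $\|\mathbf h+\boldsymbol\xi\|^2\le2\|\mathbf h\|^2+2\|\boldsymbol\xi\|^2$ give

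$$\begin{aligned}\frac{2}{\gamma\tau}\big(F(\mathbf x^{k+1})-F(\mathbf x^k)\big)&\le-2\langle\mathbf a,\mathbf h+\boldsymbol\xi\rangle+\beta\|\mathbf h+\boldsymbol\xi\|^2\\&\le-\|\mathbf a\|^2+\|\mathbf h-\mathbf a\|^2+(2\beta-1)\|\mathbf h\|^2+2\beta\|\boldsymbol\xi\|^2-2\langle\mathbf a,\boldsymbol\xi\rangle.\end{aligned}\tag{8}$$

We bound the terms after $-\|\mathbf a\|^2$.

- Since $\mathbf a$ is the average of the $\nabla F_n(\mathbf x^k)$, convexity of $\|\cdot\|^2$ and Lemma 1 give $\mathbb E\|\mathbf h-\mathbf a\|^2\le\frac1N\sum_n(L^2Q_n^k+R_n^k)+\beta^2G^2$.
- Jensen's inequality gives $\|\nabla F_n\|\le G$ on $\mathcal X$, so $\|\mathbf h\|\le G$. Since $2\beta-1\le\beta^2$, we get $(2\beta-1)\|\mathbf h\|^2\le\beta^2G^2$.
- Order the pairs $(n,t)$ lexicographically. Given the history, the masks and the earlier samples, $\mathbf g_n^k(t)-\mathbf h_{n,t}$ has mean zero and second moment at most $\sigma^2$. These vectors are thus orthogonal in expectation to $\mathbf a$ and to one another. Hence $\mathbb E\langle\mathbf a,\boldsymbol\xi\rangle=0$ and $\mathbb E\|\boldsymbol\xi\|^2\le\sigma^2/(N\tau)$.

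All expectations are finite, because the updates are square integrable and $F$ is $G$-Lipschitz on $\mathcal X$. Taking expectations in (8),

$$\mathbb E\|\nabla F(\mathbf x^k)\|^2\le\frac2{\gamma\tau}\mathbb E\big[F(\mathbf x^k)-F(\mathbf x^{k+1})\big]+\frac1N\sum_{n=1}^N\big(L^2Q_n^k+R_n^k\big)+\frac{2L\gamma\sigma^2}N+2\beta^2G^2.$$

Averaging over $k$ and using $F(\mathbf x^K)\ge F(\mathbf x^*)$ gives (6). $\blacksquare$

## Appendix C: Proof of Corollary 1

Change one pruned coordinate of $\hat{\mathbf x}_n^k$. Every pruned unit still has either all its incoming parameters or all its outgoing weights equal to zero, because these two sets of coordinates are disjoint. By Assumption 2, every pruned unit still passes on zero, so the output of the network is unchanged. The weight decay term also has zero derivative in this coordinate at $\hat{\mathbf x}_n^k$.

Thus $\nabla F_n(\hat{\mathbf x}_n^k)$ vanishes on the pruned coordinates, and

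$$R_n^k=\mathbb E\big\|(\mathbf 1-\mathbf m_n^k)\odot\big(\nabla F_n(\mathbf x^k)-\nabla F_n(\hat{\mathbf x}_n^k)\big)\big\|^2\le L^2Q_n^k.$$

Substituting this into (6) gives (7). $\blacksquare$

## Appendix D: Proof of Proposition 1

Let $S$ be the logistic function. The network maps $z$ to $v_1S(u_1z)+v_2S(u_2z)$, with parameters $\mathbf x=(u_1,v_1,u_2,v_2)$. Every worker holds the single sample $z=0$ with label $1$.

Let $\psi$ be the Huber function, defined by $\psi(0)=0$ and $\psi'(r)=\max\{-1,\min\{r,1\}\}$. Using it both as the loss and as weight decay on $v_1,v_2$, and recalling that $S(0)=1/2$, we obtain

$$F_n(\mathbf x)=F(\mathbf x)=\psi\Big(\frac{v_1+v_2}2-1\Big)+\frac{\psi(v_1)+\psi(v_2)}4.$$

This function is nonnegative and attains its minimum. Its gradient is $\frac34$-Lipschitz and has squared norm at most $\frac98$, and there is no sampling noise. So Assumption 1 holds on $\mathbb R^4$ with $L=\sigma=1$ and $G^2=2$.

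Take $\mathbf x^0=(1,1,0,0)$. Then $\Delta\le F(\mathbf x^0)=\frac14$ and $\nabla F(\mathbf x^0)=(0,0,0,-\frac14)$. The $\ell_1$-norm rule prunes the second neuron, whose weights are already zero, so $\hat{\mathbf x}_n^0=\mathbf x^0$. The masked gradient is zero and no worker moves. By induction $\mathbf x^k=\mathbf x^0$ for all $k$, which gives the stated values.

The left side of (4) is therefore $\frac1{16}$, while its right side is at most

$$\frac1{K\gamma\tau}+\frac{6\gamma}N+4\tau^2\gamma^2.$$

For $\tau=1$, $\gamma=10^{-3}$ and $K=10^6$, this is less than $0.008$. For fixed $\tau$ and $\gamma=K^{-1/2}$ it tends to zero as $K\to\infty$, so larger constants do not help. In the same limit the right side of (6) tends to $R_n^k=\frac1{16}$, which equals its left side. Hence the coefficient of $R_n^k$ cannot be lowered. $\blacksquare$

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

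[2] Z. Jiang, Y. Xu, H. Xu, Z. Wang, J. Liu, Q. Chen, and C. Qiao, "Computation and communication efficient federated learning with adaptive model pruning," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3247798.

[3] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "On the convergence of heterogeneous federated learning with arbitrary adaptive online model pruning," 2022, *arXiv:2201.11803*.

[4] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *Proc. NeurIPS*, 2023.

[5] H. Yu, S. Yang, and S. Zhu, "Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning," in *Proc. AAAI*, 2019.

[6] H. Li, A. Kadav, I. Durdanovic, H. Samet, and H. P. Graf, "Pruning filters for efficient convnets," in *Proc. ICLR*, 2017.

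[7] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, "Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks," in *Proc. NeurIPS*, 2023.

[8] S. U. Stich, "Local SGD converges fast and communicates little," 2018, *arXiv:1805.09767*.

[9] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," 2020, *arXiv:2008.00051*.

[10] A. Fradin, P. Richtárik, and A. Tyurin, "Local SGD and federated averaging through the lens of time complexity," 2025, *arXiv:2509.23207*.

[11] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, "Dynamic model pruning with feedback," in *Proc. ICLR*, 2020.

[12] A. Mohtashami, M. Jaggi, and S. U. Stich, "Masked training of neural networks with partial gradients," in *Proc. AISTATS*, 2022.

[13] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," 2023, *arXiv:2306.16484*.

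[14] Y. Deng, F. Qiao, and M. Mahdavi, "On the convergence and stability of distributed sub-model training," 2025, *arXiv:2511.06132*.

[15] G. Hu, Y. Teng, P. Wu, and S. Ma, "CA-HFP: Curvature-aware heterogeneous federated pruning with model reconstruction," 2026, *arXiv:2603.12591*.

[16] Y. Afzal, J. D. Deng, and H. Zhang, "FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning," 2026, *arXiv:2609.19559*.
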